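# On the efficiency limits of stationary covariance tapering in Matérn random field models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian random field with a Matérn covariance function of known smoothness $\nu$ is observed at $n$ sites in $[0,1]^d$, $d\le 3$. This article determines how well the microergodic parameter can be estimated by a rescaled pseudo-likelihood estimator whose working covariance is stationary and vanishes beyond distance $\gamma_n$. The critical range is $\gamma_n\sim Ln^{-1/d}\log n$. If the sites are independent with a bounded density $p$, and the working covariance is chosen before they are drawn, the best asymptotic efficiency is $\int(p-\tau)_+$, where $\tau$ is an explicit multiple of $L^{-d}$. A tapered Matérn covariance attains it, and the same estimator is fully efficient at arbitrary sites if $L$ grows slowly to infinity. On the one-dimensional regular grid the best efficiency is $(4/\pi)\arctan e^{-(4\nu+1)/(4L)}$. On that grid, a fixed number $2m+1$ of diagonals permits consistency if and only if $m>\nu+1/2$, and the best mean square error is then of order $n^{-(4m-4\nu-2)/(4m-1)}$.

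**AMS subject classifications:** Primary 62M30; secondary 62F12, 41A17.

**Keywords and phrases:** Asymptotic efficiency, covariance tapering, fixed-domain asymptotics, Matérn covariance, microergodic parameter, Remez inequality.

## 1. Introduction

Consider a mean-zero Gaussian random field $X$ on $\mathbb R^d$, $1\le d\le3$, with the Matérn covariance

$$\mathrm{Cov}(X(x),X(y))=\theta M_\alpha(x-y),\qquad M_\alpha(x)=\frac{(\alpha\|x\|)^\nu\mathcal K_\nu(\alpha\|x\|)}{\alpha^{2\nu}2^{\nu-1}\Gamma(\nu)}. \tag{1}$$

Here $\mathcal K_\nu$ is the modified Bessel function, $\nu>0$ is known, and $\alpha,\theta>0$ are unknown. If $\sigma^2$ denotes the variance of $X$, then $\theta=\sigma^2\alpha^{2\nu}$. With $s=2\nu+d$ and a constant $c_0=c_0(\nu,d)$,

$$M_\alpha(x)=\int_{\mathbb R^d}e^{\imath w'x}f_\alpha(w)\,dw,\qquad f_\alpha(w)=c_0(\alpha^2+\|w\|^2)^{-s/2}. \tag{2}$$

The data are $\mathbf X=(X(x_1),\dots,X(x_n))'$, where the sites $x_i\in[0,1]^d$ are distinct. Zhang [19] showed that the microergodic parameter $\theta$ can be estimated consistently although $\alpha$ and $\sigma$ cannot. Maximum likelihood estimates $\theta$ with asymptotic variance $2\theta^2/n$ [6, 12, 17], and this variance is optimal (see Castruccio [4]).

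Covariance tapering [7, 11] makes the likelihood cheaper by replacing the covariance with a compactly supported one. Let $\mathcal W(\gamma)$ be the set of real, continuous, positive definite functions $W\not\equiv0$ on $\mathbb R^d$ that vanish for $\|x\|\ge\gamma$. For $W_n\in\mathcal W(\gamma_n)$, write $\mathbf W=(W_n(x_i-x_j))$, and define $\mathbf M_\alpha$ in the same way. We study all estimators of the form

$$\hat\theta_n=b_n\mathbf X'\mathbf W^{-1}\mathbf X, \tag{3}$$

where $W_n$ is nonrandom and $b_n>0$ is any function of the sites. The tapered MLE is the case $b_n=1/n$ and $W_n(x)=M_{\alpha_1}(x)K_{\rm tap}(x/\gamma_n)$, where $\alpha_1$ is a fixed working value and $K_{\rm tap}\in\mathcal W(1)$ is a fixed correlation function.

For a constant range $\gamma_n$, Kaufman, Schervish and Nychka [11] proved that the tapered MLE is consistent, and Du, Zhang and Mandrekar [6] proved asymptotic normality when $d=1$. Wang and Loh [17] allowed the range to shrink. Suppose that the taper is isotropic and its spectral density is $O(\|w\|^{-s-2\epsilon})$ with $\epsilon>\max\{d/4,1-\nu\}$, and let $\gamma_n\asymp n^{-a}$. They proved strong consistency for $a<1/(4\nu+4\epsilon+2d)$, and the efficient normal limit under conditions that include $a<1/(8\nu+8\epsilon+2d)$. For evenly spread sites, these two results need more than $n^{2/3}$ and $n^{3/4}$ nonzero entries per row of $\mathbf W$, respectively.

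Later, Stein [15] reported that tapering often estimates parameters less well than independent blocks do. Bevilacqua, Faouzi, Furrer and Porcu [2] treated generalized Wendland covariances with fixed support. Xiang, Dai, Genton and Wang [18] let that support shrink polynomially, for prediction from noisy data. To our knowledge, the exponents in [17] are still the best published ones for estimating $\theta$.

Wang and Loh formulated their estimator for a general working covariance that may change with $n$. This article finds the limits of that formulation. The lower bounds apply to every estimator (3), and they are attained by the calibrated estimator

$$\hat\theta_n^*=\frac{\mathbf X'\mathbf W^{-1}\mathbf X}{\mathrm{tr}(\mathbf W^{-1}\mathbf M_{\alpha_0})}, \tag{4}$$

where $\alpha_0>0$ is an arbitrary fixed number. Accuracy is measured by

$$\mathrm{eff}(\hat\theta_n)=\frac{2\theta^2/n}{E[(\hat\theta_n-\theta)^2\mid x_1,\dots,x_n]}. \tag{5}$$

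In the first three theorems we assume that

$$\gamma_nn^{1/d}/\log n\to L\in[0,\infty]. \tag{6}$$

Let $v_d$ be the volume of the unit ball. For a probability density $p$ on $[0,1]^d$, define

$$\kappa=\frac{2\nu}d+\frac12,\qquad \tau=v_d\Big(\frac{\kappa}{2\pi L}\Big)^d,\qquad e_p(L)=\int_{[0,1]^d}(p(x)-\tau)_+\,dx, \tag{7}$$

with $\tau=\infty$ if $L=0$ and $\tau=0$ if $L=\infty$. By *random sites* we mean that $x_1,\dots,x_n$ are independent of each other and of $X$, with a common bounded density $p$.

The first result is the lower bound.

**Theorem 1.** *Suppose that the sites are random and (6) holds with $L<\infty$. Then every sequence of estimators (3) satisfies*

$$\mathrm{eff}(\hat\theta_n)\le e_p(L)+o_P(1).$$

*If $e_p(L)=0$, then $\sqrt n(\hat\theta_n-\theta)$ is not bounded in probability.*

**Remark.** The function $W_n$ need not be isotropic, smooth, or a product of a Matérn function and a taper. Both $W_n$ and $b_n$ may even depend on $p$ and on the true $\alpha$.

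The second result shows that tapering attains the bound.

**Theorem 2.** *Suppose that (6) holds with $L>0$ and that $\gamma_n\le n^{-1/d}\log^2n$. Let $W_n$ be the isotropic tapered Matérn covariance (19), which depends only on $n,\nu,d$ and $\gamma_n$.*

*(i) If the sites are random and $e_p(L)>0$, then $\mathrm{eff}(\hat\theta_n^*)\to e_p(L)$ in probability and*

$$\sqrt n(\hat\theta_n^*-\theta)\to N\big(0,\,2\theta^2/e_p(L)\big)\quad\text{in law}.$$

*(ii) If the sites are arbitrary nonrandom distinct points of $[0,1]^d$ and $\tau<1$, then $\hat\theta_n^*$ is strongly consistent and $\liminf\mathrm{eff}(\hat\theta_n^*)\ge1-\tau$. If moreover $L=\infty$, then $\sqrt n(\hat\theta_n^*-\theta)\to N(0,2\theta^2)$ in law.*

**Remark.** The limit in Theorem 2 of [17] is therefore available at any range of larger order than $n^{-1/d}\log n$. Three changes to the tapered MLE are involved: the taper changes shape with $n$, the divisor $n$ becomes a trace, and $\alpha_1$ tends to zero. The working value $\alpha_1$ has no asymptotic effect in [17], but here it is a tuning parameter.

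The third result concerns the *regular grid* $\{1/N,\dots,N/N\}^d$, where $n=N^d$. Put

$$a_d(L)=\frac4\pi\arctan e^{-\kappa/(2dL)},\qquad a_d(0)=0.$$

**Theorem 3.** *Suppose that the sites form the regular grid and (6) holds with $L<\infty$.*

*(i) Every sequence of estimators (3) satisfies $\limsup\mathrm{eff}(\hat\theta_n)\le1-(1-a_d(L))^d$.*

*(ii) If $d=1$ and $L>0$, the bound is attained. For the tapered Matérn covariance of Section 5.2, $\mathrm{eff}(\hat\theta_n^*)\to a_1(L)$ and $\sqrt n(\hat\theta_n^*-\theta)\to N(0,2\theta^2/a_1(L))$ in law.*

**Remark.** By Theorems 1 to 3, both for random sites and for grids, the class (3) contains a fully efficient estimator if and only if $L=\infty$.

The last result finds the shortest range at which consistency is possible on the one-dimensional grid.

**Theorem 4.** *Let $d=1$, $x_i=i/n$ and $\gamma_n=(m+1)/n$ for a fixed integer $m\ge1$, so that $\mathbf W$ has at most $2m+1$ nonzero diagonals.*

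*(i) If $m\le\nu+1/2$, no sequence of estimators (3) is consistent.*

*(ii) If $m>\nu+1/2$, put $\chi=(4m-4\nu-2)/(4m-1)$. Every estimator (3) has mean square error at least $cn^{-\chi}$. There is a choice of $W_n$, depending only on $n,m,\nu$, for which $\hat\theta_n^*$ is strongly consistent and has mean square error at most $Cn^{-\chi}$. The constants $c,C>0$ do not depend on $n$.*

**Remark.** For the Ornstein–Uhlenbeck process ($\nu=1/2$), every tridiagonal choice fails, whereas five diagonals give a root mean square error of order $n^{-2/7}$.

The lower bounds concern the class (3). They do not cover block or Vecchia likelihoods, the two-taper estimator of [11], or functions $W_n$ chosen after seeing the random sites. We do not claim that Theorem 3(i) is sharp for $d\ge2$.

Section 2 evaluates the limits. Section 3 reduces the lower bounds to counting small eigenvalues of $\mathbf W$. Section 4 develops the spectral tools, the main external one being the sharp Remez inequality of Tikhonov and Yuditskii [16]. Section 5 constructs the tapers, which adapt the Kaiser [10] and Dolph–Chebyshev [5] windows of signal processing. Sections 6 to 9 prove the theorems, and the Appendix proves the lemmas.

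Throughout, $\imath=\sqrt{-1}$, $|I|$ is the Lebesgue measure of a set $I$, and $T_m$ is the Chebyshev polynomial of degree $m$. Cubes have sides parallel to the axes. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Inequalities involving $n$ are asserted for all large $n$.

## 2. Numerical values of the limits

For uniform sites, a typical row of $\mathbf W$ has about $z_n=nv_d\gamma_n^d$ entries within range. Theorems 1 and 2 then give the best efficiency as the limit of

$$\Big(1-\frac{C_{d,\nu}\log^dn}{z_n}\Big)_+,\qquad C_{1,\nu}=\frac{4\nu+1}{\pi},\quad C_{2,\nu}=\frac{(2\nu+1)^2}{16},\quad C_{3,\nu}=\frac{(4\nu+3)^3}{972\pi}.$$

When $d=1$, we have $a_1(L)=(4/\pi)\arctan e^{-\pi\tau/2}$. Table 1 compares the two designs. They nearly agree at long ranges, but only the grid retains the $\sqrt n$ rate for every $L>0$.

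**Table 1.** *Best limiting efficiency for $d=1$*

| $\tau$ | 0.1 | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|---|
| Uniform random sites | 0.900 | 0.750 | 0.500 | 0 | 0 |
| Regular grid | 0.900 | 0.756 | 0.545 | 0.261 | 0.055 |

These entries evaluate the limiting formulas and are not simulations. Several error terms in the proofs decay only like powers of $\log n$, so we make no claim about accuracy at moderate $n$.

The formula for $\tau$ has the following informal explanation. To keep the large-scale variation of $X$ from dominating (3), the spectral density of $W_n$ must fall by a factor of about $n^\kappa$ between its peak and the frequencies that are used. Compact support forces this descent to occupy at least the volume of a ball of radius $\kappa\log n/\gamma_n$. By a Landau-type count [13], those frequencies use up $\tau n$ observations per unit volume, out of the $np(x)$ available near $x$.

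## 3. Some probability inequalities

Let $\mu_1\ge\dots\ge\mu_n>0$ be the eigenvalues of $\mathbf W^{-1}\mathbf M_\alpha$, and put

$$S_1=\sum_i\mu_i,\qquad S_2=\sum_i\mu_i^2,\qquad \mathcal E=\frac{S_1^2}{S_2}\le n,\qquad B=\mathrm{tr}\{\mathbf W^{-1}(\mathbf M_{\alpha_0}-\mathbf M_\alpha)\}. \tag{8}$$

The effective sample size $\mathcal E$ is unchanged when $W_n$ is multiplied by a constant. In (9) to (11) we condition on the sites. Then $\mathbf X'\mathbf W^{-1}\mathbf X=\theta\sum\mu_iY_i^2$ with independent standard normal $Y_i$. Minimizing over $b_n$ gives

$$E(\hat\theta_n/\theta-1)^2=2b_n^2S_2+(b_nS_1-1)^2\ge\frac2{\mathcal E+2},\qquad \mathrm{eff}(\hat\theta_n)\le\frac{\mathcal E+2}n. \tag{9}$$

For the calibrated estimator,

$$\frac{\hat\theta_n^*}\theta-1=\frac{\sum\mu_i(Y_i^2-1)-B}{S_1+B},\qquad E\Big(\frac{\hat\theta^*_n}\theta-1\Big)^2=\frac{2S_2+B^2}{(S_1+B)^2}. \tag{10}$$

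A polynomial $Z$ of degree at most two in Gaussian variables satisfies

$$\|Z\|_q\le(q-1)\|Z\|_2\quad(q\ge2),\qquad P(Z^2\ge EZ^2/2)\ge1/324. \tag{11}$$

The first inequality is hypercontractivity (Janson [9], Chapter 5). The second follows from the first with $q=4$ and the Paley–Zygmund inequality. By the first inequality and the Borel–Cantelli lemma, a polynomially decaying mean square error at nonrandom sites implies strong consistency.

**Lemma 1.** *Suppose that, for nonrandom sites and some $e_0>0$,*

$$S_1\ge(e_0-o(1))n,\qquad S_2\le(1+o(1))S_1+o(n),\qquad \mu_1+|B|=o(\sqrt n).$$

*Then $\mathcal E\ge(e_0-o(1))n$, $\mathrm{eff}(\hat\theta_n^*)=\mathcal E/n+o(1)$, and $\sqrt{\mathcal E/2}\,(\hat\theta_n^*/\theta-1)\to N(0,1)$ in law.*

Let $\mathcal N(t)$ be the number of eigenvalues of $\mathbf W$ that are at most $t$. The next lemma says that only very small eigenvalues of the working correlation matrix contribute to efficiency.

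**Lemma 2.** *Suppose that the sites are random or form the regular grid, that (6) holds with $L<\infty$, and that $W_n(0)=1$. Then for every $\kappa'\in(0,\kappa)$,*

$$\mathcal E\le\mathcal N(n^{-\kappa'})+o_P(n).$$

*On the grid the error term is a nonrandom $o(n)$.*

We also need a bound for random Fourier matrices that holds uniformly over all frequency sets. Its proof uses the Mahler measure [14].

**Lemma 3.** *Let $J\subset\mathbb Z^d$ have $k$ elements and let $U_1,\dots,U_k$ be independent and uniform on $[0,1]^d$. For $0<\delta<1$, the expected number of singular values of $(e^{2\pi\imath j'U_i})_{j\in J,\,i\le k}$ that are at most $\delta$ does not exceed $k\log k/\log(1/\delta)$.*

## 4. Spectral analysis

Each $W\in\mathcal W(\gamma)$ has the form $W(x)=\int e^{\imath w'x}g(w)dw$, where $g$ is nonnegative, integrable and real analytic. In particular, $g>0$ almost everywhere and $\mathbf W$ is invertible.

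Fix $\ell>\gamma$ and $\xi\in\mathbb R^d$, and write $w_j=\xi+2\pi j/\ell$ for $j\in\mathbb Z^d$. The continuous periodic function $\sum_{k\in\mathbb Z^d}W(x+\ell k)e^{-\imath\xi'(x+\ell k)}$ has the nonnegative Fourier coefficients $(2\pi/\ell)^dg(w_j)$, so its Fourier series converges absolutely. If the sites lie in a cube of side $\ell-\gamma$, only the term $k=0$ is present at $x=x_i-x_{i'}$. Hence, for $\mathbf c\in\mathbb C^n$ and $\psi(w)=\sum c_ie^{\imath w'x_i}$,

$$\mathbf c^*\mathbf W\mathbf c=\int|\psi|^2g=\Big(\frac{2\pi}\ell\Big)^d\sum_{j\in\mathbb Z^d}g(w_j)|\psi(w_j)|^2. \tag{12}$$

On the regular grid we use instead the symbol $G\ge0$, defined by $W(j/N)=\int_{[-\pi,\pi]^d}e^{\imath j't}G(t)dt$. Suppose that $G$ has degree at most $m$ in each variable. Put $\psi(t)=\sum c_ie^{\imath Nx_i't}$ and $t_j=\xi+2\pi j/(N+m)$ for $j\in\{1,\dots,N+m\}^d$. Since $G|\psi|^2$ has degree less than $N+m$ in each variable,

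$$\mathbf c^*\mathbf W\mathbf c=\int|\psi|^2G=\Big(\frac{2\pi}{N+m}\Big)^d\sum_jG(t_j)|\psi(t_j)|^2. \tag{13}$$

When $d=1$, the symbol of $M_\alpha$ is $F_\alpha(t)=n\sum_{j\in\mathbb Z}f_\alpha(n(t+2\pi j))$. For fixed $\alpha,\alpha_0$ and $|t|\le\pi$, (2) gives

$$F_\alpha(t)\asymp n(1+n|t|)^{-s},\qquad |F_{\alpha_0}(t)-F_\alpha(t)|\le C(1+n|t|)^{-2}F_\alpha(t). \tag{14}$$

The following lemma is a trace inequality of Berezin type [1]. It takes the place of inequality (25) of [17].

**Lemma 4.** *(a) Let $W\in\mathcal W(\gamma)$, let the $n$ sites lie in a cube of side $\ell-\gamma$, and put $\rho=f_\alpha/g$. There is a function $\Lambda$ with $0\le\Lambda\le(\ell/2\pi)^d$ and $\int\Lambda=n$ such that*

$$S_1=\int\rho\Lambda,\qquad S_2\le\int\rho^2\Lambda,\qquad \mu_1\le\sup\rho,\qquad \mathrm{tr}(\mathbf W^{-1}\mathbf H)=\int\frac hg\Lambda. \tag{15}$$

*Here $\mathbf H$ is the matrix of any kernel $\int e^{\imath w'x}h(w)dw$ with $h$ real, even and integrable.*

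*(b) On the one-dimensional grid, let $\mathbf W$ be a Toeplitz matrix with an even symbol $G$. Suppose that $G_0\le G\le C_0G_0$ for a nonzero trigonometric polynomial $G_0\ge0$ of degree at most $m$. Then the conclusions of (a) hold on $[-\pi,\pi]$, with symbols in place of spectral densities and with the bound $\Lambda\le C_0(n+m)/(2\pi)$.*

Tikhonov and Yuditskii ([16], Theorem 1.1) proved the following. Let $Q$ be a trigonometric polynomial of degree at most $m$ such that $|Q|\le1$ on a subset of $[0,2\pi)$ of measure at least $2\pi-4y$, where $0<y<\pi/2$. Then

$$\max|Q|\le T_{2m}(\sec y)\le(\sec y+\tan y)^{2m}. \tag{16}$$

We use two consequences of this inequality.

**Lemma 5.** *Let $u>0$.*

*(a) If $Q\not\equiv0$ is a trigonometric polynomial of degree at most $m$ in each of $d$ variables, then $|Q|>e^{-u}\max|Q|$ on a fraction at least $\{1-(4/\pi)\arctan e^{-u/(2dm)}\}^d$ of $[-\pi,\pi]^d$.*

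*(b) If $g$ is the spectral density of some $W\in\mathcal W(\gamma)$, then $|\{g\ge e^{-u}\max g\}|\ge v_d(u/\gamma)^d$.*

## 5. Tapered covariance functions

Both constructions use the parameters

$$\zeta=e^{\sqrt{\log n}},\qquad A=n^{1/2}\zeta,\qquad \alpha_1=A^{-1/(2\nu)},\qquad \beta=\kappa\log n+2\sqrt{\log n}. \tag{17}$$

Thus $\int f_{\alpha_1}=A$ and $Ae^{-\beta}=n^{-2\nu/d}/\zeta$. Also, $\beta^Ce^{C\beta^{1/3}}=o(\zeta^{1/2})$ for every fixed $C$.

### 5.1. An isotropic taper

Let $k$ be the least even integer greater than $s$, and define

$$h(u)=\left[\frac{\sinh\big(k^{-1}\sqrt{\beta^2-u'u}\big)}{k^{-1}\sqrt{\beta^2-u'u}}\right]^k,\qquad q=\frac h{\int_{\mathbb R^d}h},\qquad K_{{\rm tap},n}(x)=\int_{\mathbb R^d}e^{\imath u'x}q(u)\,du. \tag{18}$$

The function $h$ is entire on $\mathbb C^d$. On $\mathbb R^d$ it is nonnegative, radial and integrable.

For complex $y$ we have $|\sinh y/y|\le e^{|\mathrm{Re}\,y|}$, and for a complex vector $Z$ we have $|\mathrm{Re}\sqrt{Z'Z}|\le\|\mathrm{Re}\,Z\|$. Taking $Z=(\beta,\imath u)$ gives $|h(u)|\le e^{\beta+\|\mathrm{Im}\,u\|}$. By the Paley–Wiener–Schwartz theorem ([8], Theorem 7.3.1), such a function has its Fourier transform supported in the unit ball. So $K_{{\rm tap},n}$ is an isotropic correlation function in $\mathcal W(1)$. The working covariance of Theorem 2 is

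$$W_n(x)=M_{\alpha_1}(x)K_{{\rm tap},n}(x/\gamma_n). \tag{19}$$

**Lemma 6.** *Let $\gamma_n$ be as in Theorem 2, let $g$ be the spectral density of (19), and put $\rho=f_\alpha/g$, $r_0=\beta^{2/3}/\gamma_n$ and $r=\beta/\gamma_n$. Then*

*(a) $g(w)\ge n^{-1/2}\zeta^{1/2}$ for $\|w\|\le r_0$;*

*(b) $\rho(w)\le1+o(1)$ uniformly for $\|w\|\ge r_0$;*

*(c) for each $\epsilon>0$, $\rho(w)\to1$ uniformly for $\|w\|\ge(1+\epsilon)r$.*

### 5.2. A taper for the one-dimensional grid

Let $d=1$, $0<L<\infty$ and $m=\lfloor n\gamma_n\rfloor-1$. Define $t_n\in(0,\pi)$ by $\sec(t_n/2)=\cosh(\beta/(2m))$, and put

$$\tilde h(t)=T_m\Big(\frac{\cos(t/2)}{\cos(t_n/2)}\Big)^2,\qquad \tilde q=\frac{\tilde h}{\int_{-\pi}^\pi\tilde h}. \tag{20}$$

This is a nonnegative trigonometric polynomial of degree $m$. Let the taper equal $\int_{-\pi}^\pi e^{\imath jt}\tilde q(t)dt$ at $j/n$, $j\in\mathbb Z$, and be linear in between. Linear interpolation is convolution with a triangle function, so it preserves positive definiteness. The taper therefore belongs to $\mathcal W(\gamma_n)$. Let $W_n$ be its product with $M_{\alpha_1}$. Since $\beta/(2m)\to\kappa/(2L)$, we have $t_n\to t_*=\pi(1-a_1(L))$.

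**Lemma 7.** *Let $G$ be the symbol of this $W_n$, let $\rho=F_\alpha/G$, and let $|t|\le\pi$. Then*

*(a) $G(t)\ge n^{1/2}\zeta^{1/2}$ for $|t|\le\beta^{-1/3}$;*

*(b) $\rho(t)\le1+o(1)$ uniformly for $|t|\ge\beta^{-1/3}$;*

*(c) for each $\epsilon>0$, $\rho(t)\to1$ uniformly for $|t|\ge t_*+2\epsilon$.*

## 6. Proof of Theorem 1

The class $\mathcal W(\gamma)$ increases with $\gamma$, and $e_p(L)=0$ for all small $L$. We may therefore assume that $L>0$. Normalize so that $W_n(0)=1$, and let $g$ be the spectral density of $W_n$, so that $\int g=1$. Fix $\eta\in(0,\kappa/5)$ and put $\tau'=v_d\{(\kappa-5\eta)/(2\pi L)\}^d$. We shall show that

$$\mathcal N(n^{-\kappa+\eta})\le n\int(p-\tau')_++o_P(n). \tag{21}$$

The efficiency bound then follows from (9) and Lemma 2 on letting $\eta\downarrow0$. For each $n$ there are two cases.

CASE 1. Suppose that $\max g\le n^{-1-\eta}$. By Plancherel's theorem, $\int W_n^2=(2\pi)^d\int g^2\le Cn^{-1-\eta}$. Since $p$ is bounded,

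$$E\,\mathcal N(1/2)\le4E\sum_{i\ne j}W_n(x_i-x_j)^2\le Cn^{1-\eta},$$

which gives (21).

CASE 2. Suppose that $\max g>n^{-1-\eta}$. Lemma 5(b) with $u=(\kappa-4\eta)\log n$ shows that

$$\Omega=\{w:g(w)\ge n^{-1-\kappa+3\eta}\}\quad\text{satisfies}\quad|\Omega|\ge(2\pi)^d\tau'n.$$

Partition $[0,1]^d$ into cubes $Q$ of side $\ell=1/\lfloor n^{1/d}/\log^2n\rfloor$. Then $\gamma_n/\ell\to0$ and $n\ell^d\sim\log^{2d}n$. The number of points $w_j=\xi+2\pi j/\ell$ in $\Omega$ has average $|\Omega|(\ell/2\pi)^d$ over $\xi\in[0,2\pi/\ell]^d$. Fix a nonrandom $\xi$ for which this number is at least $k_0=\lfloor\tau'n\ell^d\rfloor$, and list $k_0$ such points.

Let $\bar p$ be obtained by averaging $p$ over each cube. Since $\|p-\bar p\|_1\to0$, the sites can be coupled with an independent sample from $\bar p$ so that only $o_P(n)$ of them differ. By eigenvalue interlacing, this changes $\mathcal N$ by $o_P(n)$. We may thus suppose that the sites have density $\bar p$. Given the cubes into which they fall, they are then independent and uniform in those cubes.

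If $Q$ contains $n_Q$ sites, select the first $k_Q=\min(n_Q,k_0)$ of them and the first $k_Q$ listed frequencies, and form $\Phi_Q=(e^{\imath w_j'x_i})$. Up to diagonal unitary factors, this is a matrix as in Lemma 3. Let $Z_Q$ be the number of its singular values that are at most $n^{-\eta/2}$. Then

$$E\sum_QZ_Q\le\frac{2n\log k_0}{\eta\log n}=o(n).$$

Let $V$ consist of the vectors $\mathbf c\in\mathbb C^n$ with the following three properties:

1. $\mathbf c$ is supported on the selected sites.
2. $\mathbf c$ vanishes at sites within $\gamma_n$ of the boundary of their cube.
3. In each $Q$, $\mathbf c$ is orthogonal to the right singular vectors of $\Phi_Q$ for the $Z_Q$ small singular values.

The second property involves $O_P(n\gamma_n/\ell)$ sites. Also, $\sum_QE|n_Q-n\int_Qp|\le(n\ell^{-d})^{1/2}=o(n)$. Consequently,

$$\dim V\ge\sum_Qk_Q-o_P(n)=n\int\min(p,\tau')-o_P(n).$$

For nonzero $\mathbf c\in V$, different cubes do not interact in $\mathbf c^*\mathbf W\mathbf c$. Apply (12) in each cube and keep only the selected frequencies. This gives

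$$\mathbf c^*\mathbf W\mathbf c\ge(2\pi/\ell)^d\,n^{-1-\kappa+3\eta}\,n^{-\eta}\|\mathbf c\|^2>n^{-\kappa+\eta}\|\mathbf c\|^2.$$

Hence $\mathcal N(n^{-\kappa+\eta})\le n-\dim V$, which proves (21).

Finally, if $e_p(L)=0$, the conditional second moment of $\sqrt n(\hat\theta_n-\theta)$ tends to infinity in probability. The second inequality in (11) then rules out boundedness in probability. □

## 7. Proof of Theorem 2

Apply Lemma 4(a) with $\ell=1+\gamma_n$, and split the integrals in (15) at $\|w\|=r_0$. Outside this ball, $|f_{\alpha_0}-f_\alpha|\le Cr_0^{-2}f_\alpha$. Parts (a) and (b) of Lemma 6 therefore give, uniformly over all sets of sites,

$$\begin{aligned}
\mu_1&\le Cn^{1/2}\zeta^{-1/2}=o(\sqrt n),\\
S_2&\le Cn\zeta^{-1}\int f_\alpha^2+(1+o(1))\int\rho\Lambda=o(n)+(1+o(1))S_1,\\
|B|&\le Cn^{1/2}\zeta^{-1/2}\int(f_\alpha+f_{\alpha_0})+Cnr_0^{-2}=o(\sqrt n).
\end{aligned} \tag{22}$$

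The last step uses $nr_0^{-2}\le n^{1-2/d}\log^4n$ and $d\le3$.

It remains to bound $S_1$ from below. Note that $v_d(r/2\pi)^d=(\tau+o(1))n$. Take any $n'\le n$ sites in a cube of side $\ell-\gamma_n$, with $\ell\le2$, and let $S_1'$ be the trace computed from these sites alone. By Lemmas 4(a) and 6(c), for every $\epsilon>0$,

$$S_1'\ge(1-o(1))\big\{n'-(\ell/2\pi)^dv_d(1+\epsilon)^dr^d\big\}_+.$$

Since $\epsilon$ is arbitrary,

$$S_1'\ge(n'-\tau\ell^dn)_+-o(n). \tag{23}$$

For part (ii), take all the sites and $\ell=1+\gamma_n$. Then $S_1\ge(1-\tau-o(1))n$, and Lemma 1 gives the efficiency bound. The mean square error is $O(1/n)$, so strong consistency follows from (11). If $L=\infty$, then $\mathcal E/n\to1$, and Lemma 1 gives the normal limit.

For part (i), partition $[0,1]^d$ into cubes of a fixed side $\ell$, and delete the sites within $\gamma_n$ of their boundaries. Deleting sites cannot increase

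$$\mathbf X'\mathbf W^{-1}\mathbf X=\max_{\mathbf c\ne0}\frac{(\mathbf c'\mathbf X)^2}{\mathbf c'\mathbf W\mathbf c},$$

whose conditional mean is $\theta S_1$. After the deletion $\mathbf W$ is block diagonal. By (23) and the law of large numbers,

$$\frac{S_1}n\ge\sum_Q\Big(\int_Qp-\tau\ell^d\Big)_+-o_P(1).$$

The sum tends to $e_p(L)$ as $\ell\downarrow0$, so $S_1/n\ge e_p(L)-o_P(1)$.

Every subsequence thus has a further subsequence along which Lemma 1 applies to almost every realization of the sites. The matching upper bound on efficiency comes from Theorem 1 if $L<\infty$, and from $\mathcal E\le n$ if $L=\infty$. Hence $\mathcal E/n$ and $\mathrm{eff}(\hat\theta_n^*)$ both converge to $e_p(L)$ in probability, and the normal limit follows. □

**Remark.** The denominator in (4) does not involve the observed values, and it can be localized. Let $\varphi$ be smooth, even, compactly supported and equal to one near the origin, and let $\ell_n=n^{\eta-1/d}$ with $0<\eta<1/d$. Theorem 2 still holds if $M_{\alpha_0}$ is replaced by $M_{\alpha_0}\varphi(\cdot/\ell_n)$.

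To see this, let $h_0$ be the spectral density of the difference of the two kernels. Its $L^1$ norm is bounded. Derivatives of $M_{\alpha_0}$ of order $j$ are $O(\|x\|^{-j}e^{-c\|x\|})$, so integration by parts gives $|h_0(w)|\le C_j(\ell_n\|w\|)^{-j}$ for every $j$. By (15) and Lemma 6, the trace changes by at most

$$Cn^{1/2}\zeta^{-1/2}+C_jr_0^{s+d}(\ell_nr_0)^{-j},$$

which is $o(\sqrt n)$ for large $j$. Only the entries of $\mathbf W^{-1}$ at distances $O(n^{\eta-1/d})$ are therefore needed.

## 8. Proof of Theorem 3

For part (i), normalize so that $W_n(0)=1$ and let $m=\lceil N\gamma_n\rceil$. The symbol $G$ has degree at most $m$ in each variable, and $(2\pi)^d\max G\ge1$.

In the notation of (13), $\|\mathbf c\|^2=(N+m)^{-d}\sum_j|\psi(t_j)|^2$. So (13) exhibits $\mathbf W$ as a compression of the diagonal matrix with entries $(2\pi)^dG(t_j)$. It follows that $\mathcal N(n^{-\kappa'})$ is at most the number of these entries that do not exceed $n^{-\kappa'}$. Averaging over $\xi$ and applying Lemma 5(a), we obtain

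$$\mathcal N(n^{-\kappa'})\le(N+m)^d\Big[1-\Big\{1-\frac4\pi\arctan e^{-\kappa'\log n/(2dm)}\Big\}^d\Big].$$

Now $(N+m)^d\sim n$ and $m/\log n\to L$. Part (i) follows from (9) and Lemma 2 on letting $\kappa'\uparrow\kappa$.

For part (ii), take $m$ as in Section 5.2 and use Lemma 4(b) with $C_0=1$. By (14), $\sup F_\alpha=O(n)$ and $\int(F_\alpha+F_{\alpha_0})=O(1)$. Splitting the integrals at $|t|=\beta^{-1/3}$ and using Lemma 7, we find

$$\mu_1\le Cn^{1/2}\zeta^{-1/2},\qquad S_2\le\frac{Cn}\zeta+(1+o(1))S_1,\qquad |B|\le Cn^{1/2}\zeta^{-1/2}+\frac{C\beta^{2/3}}n.$$

For every small $\epsilon>0$, Lemma 7(c) also gives

$$S_1\ge(1-o(1))\{n-(n+m)(t_*+2\epsilon)/\pi\}.$$

Thus $S_1\ge(a_1(L)-o(1))n$. Lemma 1 and part (i) show that $\mathcal E/n\to a_1(L)$, and both assertions follow. □

## 9. Proof of Theorem 4

Here $s=2\nu+1$ and $\chi=(4m-2s)/(4m-1)$. Write $F=F_\alpha$.

We first bound $\mathcal E$ for an arbitrary $W_n$, with constants that do not depend on $W_n$. Its symbol is even, so $G(t)=P(\sin^2(t/2))$ for a real polynomial $P$ of degree at most $m$. Normalize so that $\max_{|t|\le1/n}G(t)=n$. Equivalence of norms on polynomials of degree at most $m$ gives $G(t)\le Cn(1+n|t|)^{2m}$.

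Fix an integer $k$ with $2k>\max(s,2m)+1$. Let $J$ be the Jackson kernel, that is, the probability density on $[-\pi,\pi]$ proportional to $|\sum_{0\le j<\lfloor n/k\rfloor}e^{\imath jt}|^{2k}$. It satisfies $J(t)\le Cn(1+n|t|)^{-2k}$, and $J(t)\ge cn$ for $|t|\le1/n$. Since $J=|\psi|^2$ for some $\psi$ as in (13),

$$\sqrt{S_2}\ge\mu_1\ge\frac{\int FJ}{\int GJ}\ge c.$$

For $0<\lambda\le1$, put $D(\lambda)=\sum\mu_i/(\lambda+\mu_i)$. The eigenvalues not exceeding $\lambda$ sum to at most $2\lambda D(\lambda)$, and there are at most $2D(\lambda)$ others. By the Cauchy–Schwarz inequality,

$$\sqrt{\mathcal E}\le C\lambda D(\lambda)+\sqrt{2D(\lambda)}. \tag{24}$$

By (14), $F(t-u)/F(t)$ lies between $c(1+n|u|)^{-s}$ and $C(1+n|u|)^s$. Hence $F*J\asymp F$, and $\lambda G+F$ is comparable to the trigonometric polynomial $\lambda G+F*J$, of degree at most $n$. Lemma 4(b), applied to the symbol $\lambda G+F$, yields

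$$D(\lambda)=\mathrm{tr}\{(\lambda\mathbf W+\mathbf M_\alpha)^{-1}\mathbf M_\alpha\}\le Cn\int_0^\pi\min\Big\{1,\frac F{\lambda G}\Big\}\,dt. \tag{25}$$

The algebraic Remez inequality ([3], Section 5.1) implies that, for any interval $I$,

$$|\{y\in I:|P(y)|\le\epsilon\max_I|P|\}|\le4|I|\epsilon^{1/m}.$$

Let $z=\pi2^{-j}\ge1/n$ with $j\ge0$, and take $I=[0,\sin^2(z/2)]$, so that $\max_IP\ge n$. Substitute $y=\sin^2(t/2)$. If $z\le\pi/2$, then $dy/dt\ge cz$ on $[z/2,z]$. On $[\pi/2,\pi]$, a set of $y$-measure $\delta$ has $t$-measure at most $C\sqrt\delta$. Therefore, for all $\epsilon>0$,

$$|\{t\in[z/2,z]:G(t)\le\epsilon n\}|\le Cz\epsilon^\omega.$$

This holds with $\omega=1/(2m)$ for every $z$, and also with $\omega=3/(4m)$ when $z\le\pi/2$. In both cases $\omega<1$, so integrating over level sets and using (14) gives

$$n\int_{z/2}^z\min\Big\{1,\frac F{\lambda G}\Big\}\,dt\le C\lambda^{-\omega}(nz)^{1-s\omega}. \tag{26}$$

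The interval $[0,1/n]$ contributes $O(1)$ to (25).

Suppose that $2m\le s$, and take $\lambda=1$. For $z=\pi$, (26) with $\omega=1/(2m)$ is $O(1)$. For the other $z$, (26) with $\omega=3/(4m)$ is $O((nz)^{-1/2})$, and these terms have a bounded sum. Thus $D(1)=O(1)$, and $\mathcal E=O(1)$ by (24). By (9) the mean square error stays away from zero, and (11) excludes consistency. This proves (i).

Suppose that $2m>s$. Summing (26) with $\omega=1/(2m)$ gives

$$D(\lambda)\le C\lambda^{-1/(2m)}n^{1-s/(2m)}.$$

At $\lambda=n^{-\chi/2}$ the right side equals $Cn^\chi$. So $\mathcal E\le Cn^\chi$ by (24), and (9) gives the lower bound in (ii).

To attain this bound, let $\varepsilon=n^{\chi-1}$, so that $\varepsilon^{1-4m}=n^{2s-1}$. Choose the symbol

$$G(t)=\cos^{2m}(t/2)+\varepsilon^{2m},$$

and obtain $W_n\in\mathcal W((m+1)/n)$ by linear interpolation as in Section 5.2. We have $G\ge c$ on $[0,\pi/2]$, and $\int_{\pi/2}^\pi G^{-j}\le C\varepsilon^{1-2mj}$ for $j=1,2$. Lemma 4(b) and (14) give

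$$S_2\le Cn(n+n^{2-2s}\varepsilon^{1-4m})\le Cn^2,\qquad |B|\le Cn(1+n^{-1-s}\varepsilon^{1-2m})\le Cn.$$

Since $\int\Lambda=n$ and $\Lambda\le(n+m)/(2\pi)$, the integral of $\Lambda$ over $\pi-\varepsilon\le|t|\le\pi$ is at least $n\varepsilon/\pi-m$. On that set $F/G\ge cn^{1-s}\varepsilon^{-2m}$. As $n\varepsilon\to\infty$, it follows that

$$S_1\ge cn^{2-s}\varepsilon^{1-2m}=cn^{1+\chi/2}.$$

By (10) the mean square error is $O(n^{-\chi})$, and strong consistency follows from (11). □

## 10. Appendix

*Proof of Lemma 1.* The hypotheses give $S_2\le(1+o(1))S_1$, so $\mathcal E\ge(1-o(1))S_1$. Also $S_2\ge S_1^2/n\ge cn$. Hence $\mu_1+|B|=o(\sqrt{S_2})$ and $B=o(S_1)$, and the assertion on efficiency follows from (10). Since $\sum\mu_i^3/S_2^{3/2}\le\mu_1/\sqrt{S_2}\to0$, Lyapunov's theorem gives $\sum\mu_i(Y_i^2-1)/\sqrt{2S_2}\to N(0,1)$. Now use (10) again. □

*Proof of Lemma 2.* Let $\eta=(\kappa-\kappa')/3$. The number of pairs of sites at distance less than $\gamma_n$ is $O_P(n\log^dn)$. Moreover, $|W_n|\le1$ and all entries of $\mathbf M_\alpha$ exceed a positive constant. So, with probability tending to one,

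$$\sqrt{S_2}\ge\mu_1\ge\frac{\mathbf 1'\mathbf M_\alpha\mathbf 1}{\mathbf 1'\mathbf W\mathbf 1}\ge n^{1-\eta/2}.$$

Let $k$ be the number of $\mu_i$ that exceed $n^{1/2-\eta}$. Then $S_1\le\sqrt{kS_2}+n^{3/2-\eta}$. On the event above, $\sqrt{\mathcal E}\le\sqrt k+n^{1/2-\eta/2}$, so $\mathcal E\le k+o(n)$.

Multiply $M_\alpha$ by a smooth function that equals one on $[-1,1]^d$ and is supported in $(-2,2)^d$, and expand the product in a Fourier series of period 4. By (2) the coefficients are $O((1+\|j\|)^{-s})$. Thus

$$\mathbf c'\mathbf M_\alpha\mathbf c\le C\sum_{j\in\mathbb Z^d}(1+\|j\|)^{-s}\Big|\sum_ic_ie^{\imath\pi j'x_i/2}\Big|^2.$$

Let $R=n^{1/d}/\log n$. The terms with $\|j\|\le R$ give a quadratic form of rank $O(R^d)=o(n)$. The others give a nonnegative form with trace $O(nR^{-2\nu})$, which has only $o(n)$ eigenvalues above $n^{-2\nu/d+2\eta}$. Therefore

$$\mathbf c'\mathbf M_\alpha\mathbf c\le n^{-2\nu/d+2\eta}\|\mathbf c\|^2$$

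on a subspace of codimension $o(n)$.

Intersect this subspace with the span of the eigenvectors of $\mathbf W$ whose eigenvalues exceed $n^{-\kappa'}$. On the intersection, $\mathbf c'\mathbf M_\alpha\mathbf c\le n^{1/2-\eta}\mathbf c'\mathbf W\mathbf c$, because $\kappa'-2\nu/d+2\eta=1/2-\eta$. The min–max principle gives $k\le\mathcal N(n^{-\kappa'})+o(n)$. □

*Proof of Lemma 3.* Call the matrix $\Phi$. Its determinant is a Laurent polynomial in the $kd$ independent variables $e^{2\pi\imath U_{i,l}}$. Distinct permutations give distinct monomials, so every nonzero coefficient is $\pm1$.

By Jensen's formula, the mean over the unit circle of the log modulus of a one-variable polynomial is at least the log modulus of its leading coefficient. Applying this to one variable at a time gives $E\log|\det\Phi|\ge0$. Every singular value of $\Phi$ is at most $k$. If $Z$ of them are at most $\delta$, then

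$$\log|\det\Phi|\le k\log k-Z\log(1/\delta).$$

Taking expectations gives the result. □

*Proof of Lemma 4.* Choose real vectors $\mathbf c_1,\dots,\mathbf c_n$ with $\mathbf c_i'\mathbf W\mathbf c_j=\delta_{ij}$ and $\mathbf c_i'\mathbf M_\alpha\mathbf c_j=\mu_i\delta_{ij}$. Let $\psi_i$ be the corresponding exponential sums, and put $\Lambda=g\sum|\psi_i|^2$.

Each $g|\psi_i|^2$ is a probability density under which $\rho$ has mean $\mu_i$. This gives $\int\Lambda=n$ and, with Jensen's inequality, the first three relations in (15). The fourth follows from $\mathbf W^{-1}=\sum\mathbf c_i\mathbf c_i'$.

Fix $\xi$ and take $\psi=\sum\overline{\psi_i(\xi)}\psi_i$. Then $\int|\psi|^2g=\psi(\xi)=\sum|\psi_i(\xi)|^2$. Keeping only the term $j=0$ in (12) gives

$$\psi(\xi)\ge(2\pi/\ell)^dg(\xi)\psi(\xi)^2,$$

so $\Lambda(\xi)\le(\ell/2\pi)^d$. For (b), the same argument with (13) applied to $G_0$ gives

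$$\psi(\xi)\ge\int|\psi|^2G_0\ge\frac{2\pi}{n+m}G_0(\xi)\psi(\xi)^2,$$

and the bound follows from $G\le C_0G_0$. □

*Proof of Lemma 5.* (a) First let $d=1$, and let $a<1$ be the fraction of the circle on which $|Q|\le e^{-u}\max|Q|$. If $a>0$, (16) with $y=\pi(1-a)/2$ gives $e^u\le\cot(\pi a/4)^{2m}$. Hence $a\le(4/\pi)\arctan e^{-u/(2m)}$. For general $d$, start at a point where $|Q|$ is maximal and vary the coordinates one after another. Apply the one-variable bound with $u/d$ at each step, and use Fubini's theorem.

(b) Let $g$ attain its maximum at $w_0$. For a unit vector $v$, put

$$H(t)=g(w_0+tv)/g(w_0),\qquad I_v=\{t\in\mathbb R:H(t)\ge e^{-u}\}.$$

The function $H$ is the Fourier transform of an integrable function on $[-\gamma,\gamma]$. So $I_v$ is bounded, and it has positive measure because $H(0)=1$.

For $\epsilon>0$, the function $H(t)\{\sin(\epsilon t)/(\epsilon t)\}^2$ is $O(t^{-2})$ and has spectrum in $[-\gamma-2\epsilon,\gamma+2\epsilon]$. Its periodization with period $R$ is a trigonometric polynomial in $2\pi t/R$ of degree at most $(\gamma+2\epsilon)R/(2\pi)$. This polynomial is at least 1 at the origin. As $R\to\infty$, it is at most $e^{-u}+o(1)$ uniformly on $[-R/2,R/2]\setminus I_v$.

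Apply (16) with $y=\pi|I_v|/(2R)$, and note that $\log(\sec y+\tan y)\sim y$ as $y\to0$. Letting $R\to\infty$ gives $u\le(\gamma+2\epsilon)|I_v|/2$. Thus $|I_v|\ge2u/\gamma$, and consequently

$$\int_{I_v}|t|^{d-1}dt\ge\frac2d\Big(\frac u\gamma\Big)^d.$$

The volume of the level set is half the integral of the left side over the unit sphere, whose surface measure is $dv_d$. □

*Proof of Lemma 6.* Write $\gamma=\gamma_n$ and note that $\gamma^d\ge1/n$. For $y\ge0$, we have $\{\sinh(y/k)/(y/k)\}^k\asymp e^y(1+y)^{-k}$. For $\|u\|\le\beta$,

$$\beta-\|u\|^2/\beta\le\sqrt{\beta^2-\|u\|^2}\le\beta-\|u\|^2/(2\beta).$$

For $\|u\|\ge\beta$, the hyperbolic sine in (18) becomes a sine, and $h(u)\le C(\beta/\|u\|)^k$. It follows that $\beta^{-C}\le e^{-\beta}\int h\le\beta^C$, and hence

$$\begin{aligned}
\beta^{-C}e^{-\|u\|^2/\beta}\le q(u)&\le\beta^Ce^{-\|u\|^2/(2\beta)},&&\|u\|\le\beta,\\
q(u)&\le\beta^Ce^{-\beta}(\beta/\|u\|)^k,&&\|u\|\ge\beta.
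\end{aligned} \tag{27}$$

Let $U$ have density $q$. Then

$$g(w)=\int f_{\alpha_1}(v)\gamma^dq(\gamma(w-v))\,dv=Ef_{\alpha_1}(w-U/\gamma).$$

(a) The ball $\|v\|\le r_0$ carries at least half of the mass $A$ of $f_{\alpha_1}$. For $\|w\|\le r_0$, (27) gives

$$g(w)\ge\tfrac12A\gamma^d\beta^{-C}e^{-4\beta^{1/3}}\ge n^{-1/2}\zeta^{1/2}.$$

(b) By (27), the event $\mathcal A=\{\|U\|\le\beta^{3/5}\}$ has probability tending to one. On $\mathcal A$, for $\|w\|\ge r_0$, we have $\|U\|/\gamma\le\beta^{-1/15}\|w\|$. Since $r_0\to\infty$, it follows that $f_{\alpha_1}(w-U/\gamma)=(1+o(1))f_\alpha(w)$ uniformly. This proves (b).

(c) It suffices to show that $\mathcal A^c$ contributes $o(f_\alpha(w))$ to $g(w)$. If $\|w-U/\gamma\|>\epsilon\|w\|/(1+\epsilon)$, the integrand is at most $C_\epsilon f_\alpha(w)$, and $P(\mathcal A^c)\to0$. Otherwise $\|U\|\ge\gamma\|w\|/(1+\epsilon)\ge\beta$. By (27) and $k>s$, this second part contributes at most

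$$C_\epsilon A\gamma^d\beta^Ce^{-\beta}(r/\|w\|)^s=C_\epsilon\beta^{C+s}Ae^{-\beta}\gamma^{-2\nu}\|w\|^{-s}\le C_\epsilon\beta^{C+s}\zeta^{-1}\|w\|^{-s},$$

which is $o(f_\alpha(w))$ uniformly. □

*Proof of Lemma 7.* For $|t|\le t_n$, write $\tilde h(t)=\cosh^2(my(t))$, where $y(t)\ge0$ and $\cosh y(t)=\cos(t/2)/\cos(t_n/2)$. Here $y(0)=\beta/(2m)$ has a positive finite limit. By the convexity of $\cosh$,

$$y(0)-y(t)\asymp\cosh y(0)-\cosh y(t)\asymp t^2.$$

For $t_n\le|t|\le\pi$ we have $\tilde h(t)\le1$. Hence $ce^\beta/\beta\le\int\tilde h\le Ce^\beta$, and

$$ce^{-C\beta t^2}\le\tilde q(t)\le C\beta e^{-c\beta t^2}\quad(|t|\le t_n),\qquad \tilde q(t)\le C\beta e^{-\beta}\quad(t_n\le|t|\le\pi).$$

The symbol of a product is the periodic convolution of the symbols. So $G(t)=EF_{\alpha_1}(t-U)$, where $U$ has density $\tilde q$.

(a) The function $F_{\alpha_1}$ has mass at least $A/2$ on $[-\beta^{-1/3},\beta^{-1/3}]$. On the same interval, therefore, $G\ge cAe^{-4C\beta^{1/3}}\ge n^{1/2}\zeta^{1/2}$.

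(b) The event $\mathcal A=\{|U|\le\beta^{-2/5}\}$ has probability tending to one. On $\mathcal A$, a termwise comparison of the defining series gives $F_{\alpha_1}(t-U)=(1+o(1))F_\alpha(t)$ uniformly for $\beta^{-1/3}\le|t|\le\pi$.

(c) Let $t_*+2\epsilon\le|t|\le\pi$, so that $F_\alpha(t)\asymp n^{-2\nu}$. If $t-U$ is farther than $\epsilon$ from $2\pi\mathbb Z$, then $F_{\alpha_1}(t-U)\le C_\epsilon n^{-2\nu}$, and this part of $\mathcal A^c$ contributes $o(n^{-2\nu})$. Otherwise $|U|\ge t_n$, and the contribution is at most $CA\beta e^{-\beta}=o(n^{-2\nu})$. Together with the estimate on $\mathcal A$, this proves (c). □
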